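\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\NN}{\mathscr N}
\newcommand{\PP}{\mathscr P}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Lipb}{\mathrm{Lip}_{\mathrm b}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
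\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[Existence of upper envelopes]{A necessary and sufficient condition for the existence of upper envelopes of Feller semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least upper bound of a family of linear Markovian Feller semigroups on a weighted space of uniformly continuous functions over a separable metric space. We assume a common growth bound, but no estimate for Lipschitz seminorms. We show that the least upper bound exists if and only if, for each initial value, the pointwise infimum of all supersolutions stays in the space, and that it is then given by this infimum. Nisio's formula yields the least upper bound under each of three conditions: a local Osgood estimate, a finite-dimensional commutation structure, or an a priori estimate of Krylov--Safonov type. Examples show that the Osgood condition is sharp, that Nisio's formula can miss an existing envelope, and that existence is not a Borel property of the family. For strongly continuous semigroups and a uniformly continuous weight, a strongly continuous envelope exists if and only if the Bellman equation is solvable for all initial values, in a viscosity sense with an enlarged class of test functions. Solutions in this sense are unique.

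\smallskip
\noindent\emph{Key words:} Semigroup envelope, Nisio semigroup, Feller process, Perron's method, viscosity solution, model uncertainty

\smallskip
\noindent\emph{AMS 2020 Subject Classification:} 47H20; 47D07; 49L25; 60J35
\end{abstract}

\maketitle

\section{Introduction}

Suppose that several Markov models compete for the description of one system, and that the model in force may change at any time. A worst case evaluation which is consistent over time is then a nonlinear semigroup lying above all the transition semigroups involved, and the smallest such semigroup is the one of interest. Consider, for instance, a diffusion whose local covariance is known only to be one of the functions $a_\la$, $\la\in\La$. One expects the worst case value to solve
\[
 \partial_tu(t,x)=\sup_{\la\in\La}\tfrac12\operatorname{tr}\big(a_\la(x)D^2u(t,x)\big),\qquad u(0)=u_0 .
\]
This picture is well understood if the square roots of the $a_\la$ have a common Lipschitz constant. The present paper is about what happens when no bound of this kind is available.

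Let $(S_\la)_{\la\in\La}$ be a family of semigroups on a Banach lattice. A possibly nonlinear semigroup $T$ is an \emph{upper bound} of the family if $S_\la(t)u\le T(t)u$ for all $\la$, $t$ and $u$. An upper bound lying below all others is called the \emph{least upper bound} or \emph{semigroup envelope}. The question of its existence goes back to Nisio \cite{Nisio}, who optimized over $\la$ on finer and finer time grids. Denk et al.\ \cite{DKN} carried this out for L\'evy processes. Nendel and R\"ockner \cite[Theorem 2.5]{NR} proved that the construction works for Feller semigroups on any separable metric space, provided that norms and Lipschitz seminorms grow at a common exponential rate. They also showed that the envelope, if strongly continuous, gives viscosity solutions to the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{hjb}
 u'(t)=\sup_{\la\in\La}A_\la u(t)\quad\text{for }t>0,\qquad u(0)=u_0,
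\end{equation}
where $A_\la$ is the generator of $S_\la$, cf.\ \cite[Theorem 4.5]{NR}.

Since then, Nisio's scheme has been embedded into a general theory of Chernoff approximations (cf.\ Blessing and Kupper \cite{BK}, Blessing et al.\ \cite{BDKN},\cite{BKN}), in which compactness of the iterates is assumed or derived from Lipschitz estimates. Criens and Niemann \cite{CN1},\cite{CN2} obtained Feller properties for classes of nonlinear diffusions by probabilistic means. For local operators on domains in $\R^d$, Park et al.\ \cite{PCP} construct, on upper semicontinuous functions, the greatest semigroup below a given generator, and show that it is Feller if a comparison principle holds. The existence of viscosity solutions was extended to convex semigroups by Goldys et al.\ \cite{GNR} and Fuchs and Nendel \cite{FN}, and comparison principles on $\R^d$ based on couplings are due to Della Corte et al.\ \cite{DFKN}. As far as the envelope is concerned, these works provide sufficient conditions. We know of no earlier characterization of its existence on spaces of continuous functions.

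We work in the setting of \cite{NR}. Let $\La$ be a nonempty set, $(M,d)$ a separable metric space, $\ka\colon M\to(0,\infty)$ bounded and continuous, and $V:=1/\ka$. For $f\colon M\to\R$, put $\|f\|_\ka:=\sup_M\ka|f|$. We write $\Lipb$ for the bounded Lipschitz functions, $\|\cdot\|_{\Lip}$ for the Lipschitz seminorm, and $\UC_\ka$ for the closure of $\Lipb$ under $\|\cdot\|_\ka$. This is a Banach lattice of continuous functions. It contains the space $\UC_{\rm b}$ of bounded uniformly continuous functions, and equals it if $\ka=1$.

\begin{definition}
A \emph{semigroup} is a family of maps $T(t)\colon\UC_\ka\to\UC_\ka$, $t\ge0$, with $T(0)=\mathrm{id}$ and $T(s+t)=T(s)T(t)$. It is a \emph{Feller semigroup} if each $T(t)$ is continuous and monotone, and $u_n\nearrow u$ pointwise implies $T(t)u_n\nearrow T(t)u$ pointwise. It is \emph{strongly continuous} if all orbits $t\mapsto T(t)u$ are norm continuous.
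\end{definition}

Our standing assumptions are the following.
\begin{enumerate}
\item[(A1)] Each $S_\la$ is a linear Feller semigroup with $S_\la(t)1=1$.
\item[(G)] There is $\al\ge0$ with $\|S_\la(t)u\|_\ka\le e^{\al t}\|u\|_\ka$ for all $\la$, $t$ and $u\in\UC_\ka$.
\end{enumerate}
Assumption (A2) of \cite{NR} consists of (G) and the following estimate, which we do \emph{not} assume.
\begin{enumerate}
\item[(L)] There is $\beta\in\R$ with $\|S_\la(t)u\|_{\Lip}\le e^{\beta t}\|u\|_{\Lip}$ for all $\la$, $t$ and $u\in\Lipb$.
\end{enumerate}

Let us explain how our results differ from those of \cite{NR}. Under (A1) and (G), we show that the envelope exists if and only if a Perron-type infimum of supersolutions takes values in $\UC_\ka$, and that the two then coincide (Theorem \ref{main}). Describing value functions from this side is an old idea, cf.\ Fleming and Vermes \cite{FV} and Bayraktar and S\^irbu \cite{BS}. The new point is that the condition is also necessary. Passing from Nisio's supremum to an infimum cannot be avoided: in Example \ref{ex:cb} the envelope exists and is not the limit of Nisio's scheme. There, the family is built from a compact set $Z\subset[0,1]$, and it has an envelope exactly if $Z$ is countable. Consequently, no Borel condition on the family characterizes existence (Remark \ref{rem:borel}).

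We then obtain the full conclusion of \cite[Theorem 2.5]{NR} with (L) replaced by any one of three conditions (Theorem \ref{suff}). The first is a local Osgood estimate. It is implied by (L), and its integral condition is sharp already for two semigroups. The second covers all finite families of commuting strongly continuous semigroups. The third is an a priori estimate, which covers uniformly elliptic local and nonlocal models with measurable coefficients. A global Osgood estimate can often be turned into (L) by a concave change of the metric. For commuting families this is impossible in general (Example \ref{ex:clock}).

Finally, viscosity solutions in the sense of \cite{NR} need not be unique, even under (L) (Example \ref{ex:bm}). We enlarge the class of test functions, using only the linear semigroups. If these are strongly continuous, solutions in the new sense are unique, and they exist under the hypotheses of \cite[Theorem 4.5]{NR}. If, moreover, $\ka$ is uniformly continuous, solvability for all initial values is equivalent to the existence of a strongly continuous envelope (Theorem \ref{visc}).

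Section \ref{sec:con} contains the existence criterion, and Section \ref{sec:suff} the three sufficient conditions. In Section \ref{sec:strong}, we derive a product formula for strongly continuous envelopes when $\ka=1$. Section \ref{sec:visc} treats the HJB equation. Applications and counterexamples are collected in Section \ref{sec:ex}.

\section{Construction of the semigroup envelope}\label{sec:con}

For $f\colon M\to\R$ with $\|f\|_\ka<\infty$ and $N\in\N$, let $e_N(f)$ be the least $\ep\ge0$ such that, for all $x,y\in M$,
\[
 |f(x)|\le N+\ep V(x)\quad\text{and}\quad f(x)-f(y)\le Nd(x,y)+\ep\big(V(x)+V(y)\big).
\]
The sequence $e_N(f)$ is nonincreasing and bounded by $\|f\|_\ka$.

\begin{lemma}\label{member}
We have $f\in\UC_\ka$ if and only if $e_N(f)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
If $g\in\Lipb$, then $e_N(f)\le\|f-g\|_\ka$ for large $N$. Conversely, let $\ep=e_N(f)$. The function $g(x):=\inf_y\big(f(y)+\ep V(y)+Nd(x,y)\big)$ is $N$-Lipschitz with $|g-f|\le\ep V$. This inequality survives the truncation of $g$ at $\pm N$.
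\end{proof}

By the Daniell--Stone theorem, $u\mapsto(S_\la(t)u)(x)$ is integration against a Borel probability measure $p^\la_t(x,\cdot)$. Let $\cL$ be the convex cone of all $f$ with $\|f\|_\ka<\infty$ that are pointwise limits of nondecreasing sequences in $\UC_\ka$. It contains $V$. By monotone convergence, the measures $p_t^\la$ extend $S_\la$ to a semigroup on $\cL$ with $S_\la(t)V\le e^{\al t}V$.

Since $M$ has a countable base, the supremum of a family of lower semicontinuous functions is the supremum of a countable subfamily. Hence $\cL$ contains the pointwise supremum of each nonempty norm bounded subset. We call a map $\cL\to\cL$ \emph{normal} if it commutes with the suprema of norm bounded, upward directed sets. Normal maps are monotone, and $S_\la(t)$ is normal by monotone convergence. The next lemma is the dynamic programming argument of \cite{Nisio} and \cite{NR}, carried out on $\cL$.

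\begin{lemma}\label{dpp}
Let $I_h\colon\cL\to\cL$, $h>0$, be normal with $I_{h+k}\le I_hI_k$ and $\|I_hf\|_\ka\le e^{\al h}\|f\|_\ka$. For a partition $\pi=\{0=t_0<\dots<t_m=t\}$, put $I_\pi:=I_{t_1-t_0}\cdots I_{t_m-t_{m-1}}$. Then $J(t)f:=\sup_\pi I_\pi f$ and $J(0):=\mathrm{id}$ define a semigroup of normal maps on $\cL$.
\end{lemma}

\begin{proof}
Refining $\pi$ increases $I_\pi f$, so the supremum is taken over a norm bounded directed set. Two suprema commute, so $J(t)$ is normal. Since $I_\pi$ is normal, $J(s)J(t)f=\sup_{\pi,\pi'}I_\pi I_{\pi'}f$, where $\pi$ and $\pi'$ are partitions of $[0,s]$ and $[0,t]$. This is the supremum over the partitions of $[0,s+t]$ containing $s$, and every partition has a refinement of this kind.
\end{proof}

The lemma applies to $\cE_hf:=\sup_\la S_\la(h)f$ and yields the \emph{Nisio semigroup} $\NN$ on $\cL$. The maps $\NN(t)$ are sublinear and commute with the addition of constants. For $f,g\in\cL$ and $c\ge0$,
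\begin{equation}\label{contr}
 f\le g+cV\quad\text{implies}\quad\NN(t)f\le\NN(t)g+ce^{\al t}V,
\end{equation}
and likewise for $\cE_\pi$. In general, $\NN(t)$ does not leave $\UC_\ka$ invariant. We therefore approach the envelope from above.

\begin{definition}
A \emph{majorant} is a map $w\colon[0,\infty)\to\UC_\ka$ with
\begin{equation}\label{maj}
 S_\la(h)w(t)\le w(t+h)\quad\text{for all }\la\in\La\text{ and }t,h\ge0 .
\end{equation}
No regularity in $t$ is required. For $u\in\UC_\ka$, $t\geq0$ and $x\in M$, we put
\[
 \big(\PP(t)u\big)(x):=\inf\big\{w(t)(x)\,\big|\,w\text{ is a majorant with }w(0)\ge u\big\},
\]
where $\inf\emptyset=\infty$.
\end{definition}

Sums, positive multiples, minima and time shifts of majorants are majorants, and the value of a majorant at $t=0$ may be lowered. Majorants can also be \emph{concatenated}: if $w$ satisfies \eqref{maj} on $[0,t_0]$ and $\tilde w$ is a majorant with $\tilde w(0)\ge w(t_0)$, then continuing $w$ by $\tilde w(\cdot-t_0)$ on $(t_0,\infty)$ gives a majorant. Iterating \eqref{maj}, we see that $\NN(t)w(0)\le w(t)$. The orbits of any upper bound $T$ are majorants. Hence
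\begin{equation}\label{chain}
 \NN(t)u\le\PP(t)u\le T(t)u .
\end{equation}
The following lemma shows that, up to a small error, every majorant is an orbit of an upper bound.

\begin{lemma}\label{embed}
Let $T$ be an upper bound, $u\in\UC_\ka$, $w$ a majorant with $w(0)\ge u$, and $t_0>0$. There is $g\in\UC_\ka$ such that, for every $\ep>0$, some upper bound $T_\ep$ satisfies
\[
 T_\ep(t_0)u=w(t_0)+\ep\big(T(t_0)g+t_0\big).
\]
\end{lemma}

\begin{proof}
As $u$ is a norm limit of bounded functions, there are $N_k\ge0$ with $\|(u+N_k)^-\|_\ka\le2^{-k}$. Let $g:=\sum_{k\ge1}(u+N_k)^-\in\UC_\ka$. Then $g\ge0$ and $g\ge ku^--\sum_{j\le k}N_j$ for all $k$. Thus $u+\ep g$ is bounded below for every $\ep>0$.

Put $\gamma(0):=u$ and $\gamma(s):=w(s)+\ep T(s)g+\ep s$ for $0<s\le t_0$. Then
\[
 S_\la(h)\gamma(s)+\ep h\le\gamma(s+h)\quad\text{for }s+h\le t_0,
\]
and $\gamma(s)\ge S_\la(s)(u+\ep g)$ for $s>0$. Therefore $\inf_M\gamma(s)$ is finite for $s>0$ and strictly increasing on $[0,t_0]$. In particular, $\gamma$ is injective on $[0,t_0]$. Fix a constant $C>\inf_M\gamma(t_0)$, and extend $\gamma$ to a majorant by $\gamma(s):=T(s-t_0)(\gamma(t_0)\vee C)$ for $s>t_0$. Let $T_\ep(0):=\mathrm{id}$ and, for $t>0$,
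\[
 T_\ep(t)f:=\begin{cases}\gamma(s+t),&\text{if }f=\gamma(s)\text{ with }s\in[0,t_0],\\ T(t)(f\vee C),&\text{otherwise.}\end{cases}
\]
In both cases, $T_\ep(t)f\ge S_\la(t)f$. The set $G:=\{f\in\UC_\ka\,|\,f\ge C\}$ is invariant under $T$, because $T\ge S_\la$, and it is disjoint from $\gamma([0,t_0])$. So $T_\ep=T$ on $G$. It follows that $T_\ep(t)\gamma(s)=\gamma(s+t)$ for all $s,t\ge0$, and that $T_\ep(s)T(t)(f\vee C)=T(s+t)(f\vee C)$. Hence $T_\ep$ is a semigroup.
\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(G)}. The family $(S_\la)_{\la\in\La}$ has a least upper bound if and only if
\begin{equation}\label{crit}
 \PP(t)u\in\UC_\ka\quad\text{for all }t\ge0\text{ and }u\in\UC_\ka .
\end{equation}
In this case, the least upper bound is $\PP$, and each $\PP(t)$ is sublinear, monotone and Lipschitz continuous. If, in addition, $M$ is compact, or $M$ has the Heine--Borel property and $\ka$ vanishes at infinity, then $\PP$ is a Feller semigroup.
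\end{theorem}

\begin{proof}
Let $T$ be the least upper bound. In Lemma \ref{embed}, we then have $T(t_0)u\le T_\ep(t_0)u$, and $\ep\to0$ gives $T(t_0)u\le w(t_0)$. Together with \eqref{chain}, this shows that $T=\PP$. In particular, \eqref{crit} holds.

Now assume \eqref{crit}. Then $\PP(0)u=u$. For every majorant $w$ with $w(0)\ge u$,
\[
 S_\la(h)\PP(t)u\le S_\la(h)w(t)\le w(t+h).
\]
Taking the infimum over $w$, we find that $\PP(\cdot)u$ is a majorant. Its shift $\PP(\cdot+t)u$ starts at $\PP(t)u$, so $\PP(s)\PP(t)u\le\PP(s+t)u$. Concatenating $\PP(\cdot)u$ at time $t$ with $\PP(\cdot)\PP(t)u$ gives the reverse inequality. Thus $\PP$ is an upper bound, and it is the least one by \eqref{chain}.

Monotonicity is clear, and $\PP(t)$ is sublinear since the majorants form a convex cone. Hence $|\PP(t)u-\PP(t)v|\le\PP(t)|u-v|$. If $\PP(t)$ were not Lipschitz, there would be $u_n\ge0$ with $\|u_n\|_\ka\le2^{-n}$ and $\|\PP(t)u_n\|_\ka\ge n$. This contradicts $0\le\PP(t)u_n\le\PP(t)\sum_ku_k$. Under the additional assumptions, $\ka u$ vanishes at infinity for all $u\in\UC_\ka$. By Dini's lemma, $u_n\nearrow u$ then implies norm convergence, which gives the Feller property.
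\end{proof}

For general $M$ and $\ka$, we do not claim that $\PP(t)$ is continuous from below. It is so whenever Nisio's construction stays in $\UC_\ka$.

\begin{corollary}\label{nisio}
Assume that $\NN(t)u\in\UC_\ka$ for all $t\ge0$ and all $u$ in a dense subset of $\UC_\ka$. Then $\NN=\PP$ on $\UC_\ka$. This is a sublinear Feller semigroup and the least upper bound of $(S_\la)_{\la\in\La}$.
\end{corollary}

\begin{proof}
By \eqref{contr}, $\NN(t)$ maps $\UC_\ka$ continuously into itself. By Lemma \ref{dpp}, it defines a Feller semigroup, which is an upper bound. Now use \eqref{chain}.
\end{proof}

\section{Sufficient conditions}\label{sec:suff}

In this section, we verify the hypothesis of Corollary \ref{nisio} in three situations. Let $\bar d:=d\wedge1$ and
\[
 \cW^\la_h(x,y):=\sup\big\{(S_\la(h)u)(x)-(S_\la(h)u)(y)\,\big|\,0\le u\le1,\ \|u\|_{\Lip}\le1\big\}.
\]
By the Kantorovich--Rubinstein theorem for separable metric spaces \cite[Theorem 11.8.2]{Dudley}, this is the infimum of $\int\bar d\dd\mu$ over all couplings $\mu$ of $p_h^\la(x,\cdot)$ and $p_h^\la(y,\cdot)$. We consider the following conditions.

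\begin{enumerate}
\item[(B1)] For every $\ep>0$, there is a nondecreasing $\theta\colon[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$ and with $\int_0^1\frac{\mathrm dr}{\theta(r)}=\infty$, such that, for each $\la\in\La$,
\[
 \limsup_{h\searrow0}\ \sup_{\ka(x),\ka(y)\ge\ep}\bigg(\frac{\cW_h^\la(x,y)-\bar d(x,y)}h-\theta\big(\bar d(x,y)\big)\bigg)\le0 .
\]
\item[(B2)] There are commuting strongly continuous semigroups $Q_1,\dots,Q_n$ satisfying (A1) and (G), the set $\La\subset[0,\infty)^n$ is bounded, and $S_\la(t)=Q_1(\la_1t)\cdots Q_n(\la_nt)$.
\item[(B3)] All $S_\la$ are strongly continuous, and there is $\la_0\in\La$ with the following property. For each $u\in\Lipb$ and $t>0$, the functions $z(t)$ have a common modulus of continuity, where $z$ ranges over the continuous maps $[0,t]\to\UC_\ka$ with $z(0)=u$ and
\begin{equation}\label{sandwich}
 S_{\la_0}(h)z(s)\le z(s+h)\le\NN(h)z(s)\quad\text{for }s+h\le t .
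\end{equation}
\end{enumerate}

Condition (L) gives $\cW_h^\la\le e^{|\beta|h}\bar d$, and thus (B1) with $\theta(r)=(|\beta|+1)r$. Choosing the unit vectors for $\La$, we see that (B2) contains all finite commuting families of strongly continuous semigroups. In order to check (B3), it is enough to have an upper estimate for $\NN$, see Example \ref{ex:ks}.

\begin{proposition}\label{osgood}
Under \textup{(B1)}, $\NN(t)u\in\UC_\ka$ for all $u\in\Lipb$ and $t\ge0$.
\end{proposition}

\begin{proof}
We may assume that $0\le u\le1$ and $\|u\|_{\Lip}\le1$. Let $\ep\in(0,1)$, and take $\theta$ from (B1). As in the usual proof of Osgood's uniqueness theorem, let
\[
 \phi(r):=\ep\int_0^r\frac{\mathrm ds}{\theta(s)+\de},
\]
where $\de>0$ is so small that $\phi(\ep)\ge1$. This function is increasing and concave, and $\phi\big(r+h(\theta(r)+\de)\big)\le\phi(r)+\ep h$. Let $K_t$ be the set of all $f\in\cL$ with $0\le f\le1$ and
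\[
 f(x)-f(y)\le\phi\big(\bar d(x,y)\big)+\ep(1+t)+\ep e^{\al t}\big(V(x)+V(y)\big)\quad\text{for all }x,y\in M.
\]
Then $u\in K_0$, and $K_t$ is closed under suprema. We claim that $S_\la(h)K_t\subset K_{t+h}$.

Fix $\la$ and $f\in K_t$. If $\ka(x)<\ep$ or $\ka(y)<\ep$, the required inequality is trivial, as its right-hand side exceeds $1$. For all other pairs, (B1) gives $\cW_h^\la\le\bar d+h(\theta(\bar d)+\de)$ for $h\le h_0$, where $h_0>0$ depends only on $\la$ and $\ep$. Integrating against couplings and using Jensen's inequality, we get
\begin{align*}
 (S_\la(h)f)(x)-(S_\la(h)f)(y)\le{}&\phi\big(\cW_h^\la(x,y)\big)+\ep(1+t)\\&+\ep e^{\al(t+h)}\big(V(x)+V(y)\big),
\end{align*}
and $\phi(\cW_h^\la)\le\phi(\bar d)+\ep h$. This proves the claim for $h\le h_0$, and the semigroup property extends it to all $h$.

It follows that $\NN(t)u\in K_t$. Hence $e_N(\NN(t)u)\le\ep\big((1+t)\|\ka\|_\infty+e^{\al t}\big)$ for $N\ge1\vee(\ep/\de)$, and Lemma \ref{member} applies.
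\end{proof}

In the commuting case, we do not compare different starting points at all. Instead, we average the discrete scheme in such a way that it becomes an exact majorant. The idea of smoothing supersolutions by averaging comes from Krylov's work on approximation schemes \cite{Krylov}.

\begin{proposition}\label{commute}
Under \textup{(B2)}, $\NN(t)u\in\UC_\ka$ for all $t\ge0$ and all $u$ in a dense subset of $\UC_\ka$.
\end{proposition}

\begin{proof}
Write $Q_a:=Q_1(a_1)\cdots Q_n(a_n)$ for $a\in[0,\infty)^n$. Let $u$ be in the domains of the generators of all $Q_j$. Such $u$ are dense, since they include $\de^{-n}\int_{[0,\de]^n}Q_av\dd a$ for $v\in\UC_\ka$. As $\La$ is bounded, there is $L$ with $\|\cE_hu-u\|_\ka\le Lh$ for $h\le1$. Telescoping along partitions and using \eqref{contr}, we obtain
\begin{equation}\label{time}
 \|\NN(s+r)u-\NN(s)u\|_\ka\le Lre^{\al(s+r)}\quad\text{for }r,s\ge0 ,
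\end{equation}
and we may choose $L$ so that the same holds for $-u$.

Fix $t>0$, $\ep\in(0,1)$ and a point $c$ in the relative interior of the convex hull of $\La$. The compact set $(\overline\La+\ep c)/(1+\ep)$ lies in this relative interior. It is therefore contained in the convex hull of a finite set $F\subset\La$. Denote the corresponding semigroups by $S_1,\dots,S_m$, and let $\cE_h^Ff:=\max_iS_i(h)f$. For $h\in(0,1)$, put $w(r):=(\cE_h^F)^{\lfloor r/h\rfloor}u\in\UC_\ka$. Then $S_i(h)w(r)\le w(r+h)$. With $|s|:=s_1+\dots+s_m$, define
\[
 W(r):=\frac1{h^m}\int_{[0,h]^m}S_1(s_1)\cdots S_m(s_m)\,w(r+mh-|s|)\dd s\in\UC_\ka .
\]

We show that $S_i(k)W(r)\le W(r+k)$ for $k\in[0,h]$, and hence for all $k\ge0$. Fix the variables $s_j$, $j\ne i$, and put
\[
 H(\sigma):=S_i(\sigma)\,w\Big(r+k+mh-\sum_{j\ne i}s_j-\sigma\Big)\quad\text{for }\sigma\in[0,h+k].
\]
Since the semigroups commute, $S_i(k)W(r)$ and $W(r+k)$ arise from $\int_k^{h+k}H$ and $\int_0^hH$, respectively, by applying the same positive operators and integrating over the remaining variables. The first integral is dominated by the second, because $H(\sigma+h)\le H(\sigma)$ for $\sigma\in[0,k]$.

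Using commutativity again, we get $Q_{k\mu}W(r)\le W(r+k)$ for all $\mu$ in the convex hull of $F$. Let $\widetilde W(r):=Q_{\ep(t-r)c}W((1+\ep)r)$ for $r\in[0,t]$. For $\la\in\La$ and $r+k\le t$,
\[
 S_\la(k)\widetilde W(r)=Q_{\ep(t-r-k)c}\,Q_{k(\la+\ep c)}W((1+\ep)r)\le\widetilde W(r+k).
\]
Therefore $\NN(t)Q_{\ep tc}W(0)\le W((1+\ep)t)$.

For each $s$, the integrand of $W(r)$ lies between $-\NN(r')(-u)$ and $\NN(r')u$ for some $r'\in[r,r+mh]$. By \eqref{time} and \eqref{contr}, there is thus a constant $C$, independent of $h$, with
\[
 \NN(t)Q_{\ep tc}u-ChV\le W((1+\ep)t)\le\NN((1+\ep)t)u+ChV .
\]
Choose $h$ with $Ch\le\ep$. As $\ep\to0$, both outer terms converge to $\NN(t)u$ in norm, while the middle term belongs to $\UC_\ka$.
\end{proof}

An a priori estimate cannot be applied to $\NN(\cdot)u$ directly, since this function is not known to be continuous. We approximate it by values of optimal stopping problems, which we construct by the classical penalty method (cf.\ Stettner and Zabczyk \cite{SZ}).

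\begin{proposition}\label{snell}
Let all $S_\la$ be strongly continuous, $\la_0\in\La$, $u\in\UC_\ka$ and $t>0$. Then $\NN(t)u$ is the pointwise supremum of $z(t)$ over all continuous $z\colon[0,t]\to\UC_\ka$ with $z(0)=u$ and \eqref{sandwich}.
\end{proposition}

\begin{proof}
Every such $z$ satisfies $z(t)\le\NN(t)u$. For a finite set $F\subset\La$ and $0=t_0<\dots<t_m=t$, define $w(0):=u$ and
\[
 w(s):=\max_{\la\in F}S_\la(s-t_k)w(t_k)\quad\text{for }s\in[t_k,t_{k+1}].
\]
Since the maps $S_\la(h)$ are normal, the supremum of all these $w(t)$ is $\NN(t)u$. Moreover, $w$ is continuous, and $w(s+h)\le\cE_hw(s)$ within each interval of the partition. Hence $w(s+h)\le\NN(h)w(s)$ whenever $s+h\le t$. It suffices to find an admissible $z\ge w$.

Let $S:=S_{\la_0}$, and let $Y$ be the set of all $y\colon[0,t]\to\cL$ with $y\ge w$ and $S(h)y(s)\le y(s+h)$ for $s+h\le t$. Let $z_n$ be the mild solution of $z'=A_{\la_0}z+n(w-z)^+$ with $z(0)=u$. Since the last term is nonnegative, $S(h)z_n(s)\le z_n(s+h)$. Writing $(w-z)^+=z\vee w-z$, we see that $z_n$ is the unique continuous solution of
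\begin{equation}\label{pen}
 z_n(s)=e^{-ns}S(s)u+\int_0^sne^{-nr}S(r)(z_n\vee w)(s-r)\dd r .
\end{equation}
If $y\in Y$, the Picard iterates of \eqref{pen}, started at $w$, stay below $y$. So $z_n\le y$. If we replace $z_n\vee w$ by $w$, the right-hand side of \eqref{pen} decreases and converges to $w(s)$ in norm, uniformly in $s$. Thus $z_n\ge w-\ep_nV$ with $0\le\ep_n\to0$, and $s\mapsto z_n(s)+\ep_ne^{\al s}V$ belongs to $Y$. Consequently, $z_k\le z_n+\ep_ne^{\al t}V$ for all $k,n\in\N$.

The sequence $(z_n)$ therefore converges uniformly to a continuous map $z\colon[0,t]\to\UC_\ka$ with $z(0)=u$, and $z$ is the least element of $Y$. For fixed $s$, the map that equals $z$ on $[0,s]$ and $\NN(\cdot-s)z(s)$ on $[s,t]$ belongs to $Y$. This gives the second inequality in \eqref{sandwich}.
\end{proof}

\begin{theorem}\label{suff}
Assume \textup{(A1)}, \textup{(G)} and one of \textup{(B1)}, \textup{(B2)}, \textup{(B3)}. Then $\NN$ is a sublinear Feller semigroup on $\UC_\ka$ and the least upper bound of $(S_\la)_{\la\in\La}$.
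\end{theorem}

\begin{proof}
Under (B3), Proposition \ref{snell} shows that $\NN(t)u\in\UC_{\rm b}$ for $u\in\Lipb$. In view of this and Propositions \ref{osgood} and \ref{commute}, Corollary \ref{nisio} applies in all three cases.
\end{proof}

\section{Strongly continuous envelopes}\label{sec:strong}

The upper bounds from Lemma \ref{embed} are very irregular. We now show that, for $\ka=1$, a strongly continuous envelope is already determined by an explicit family of convex Feller semigroups. Note that a strongly continuous upper bound $T$ forces all $S_\la$ to be strongly continuous, since $-T(h)(-u)\le S_\la(h)u\le T(h)u$. The first lemma holds for every weight.

\begin{lemma}\label{average}
Let all $S_\la$ be strongly continuous, and let $v$ be a continuous majorant. Suppose that
\begin{equation}\label{comp}
 \|(v(t)-w(t))^+\|_\ka\le e^{\al t}\|(v(0)-w(0))^+\|_\ka\quad\text{for all }t\ge0
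\end{equation}
and all continuous majorants $w$. Then $v(t)=\PP(t)v(0)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $w$ be any majorant with $w(0)\ge v(0)$. We have to show that $w\ge v$. Fix one semigroup $S=S_\la$. Replacing $w$ by $w\wedge v$, we may assume that
\begin{equation}\label{trap}
 S(t)v(0)\le w(t)\le v(t)\quad\text{for all }t\ge0.
\end{equation}
For fixed $r$ and $x$, the function $s\mapsto(S(r-s)w(s))(x)$ is nondecreasing on $[0,r]$. Taking $r=\lceil ns\rceil/n$ and letting $n\to\infty$, we see that $s\mapsto w(s)(x)$ is Borel measurable. As $w$ is continuous in $x$ and $M$ is separable, $w$ is jointly measurable, and $s\mapsto e_N(w(s))$ is measurable.

Define $w_\de(t):=\de^{-1}\int_t^{t+\de}w(s)\dd s$ pointwise. By dominated convergence,
\[
 e_N(w_\de(t))\le\frac1\de\int_t^{t+\de}e_N(w(s))\dd s\to0\quad\text{as }N\to\infty .
\]
So $w_\de(t)\in\UC_\ka$ by Lemma \ref{member}, and $w_\de$ is a majorant by Fubini's theorem. By \eqref{trap}, it is continuous, and $w_\de(0)\to v(0)$ in norm as $\de\to0$. Hence \eqref{comp} gives $v(t)\le\liminf_{\de\to0}w_\de(t)$ pointwise. Lebesgue's differentiation theorem, applied at the points of a countable dense set, yields $v(s)\le w(s)$ for almost all $s$. For $t>0$, let $s\nearrow t$ along such times. Then $w(t)\ge S(t-s)v(s)\to v(t)$.
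\end{proof}

For the rest of this section, let $\ka=1$ and $\al=0$. A \emph{modulus} is a continuous, concave, nondecreasing function $\om\colon[0,\infty)\to[0,\infty)$ with $\om(0)=0$. For bounded $f$, the function
\[
 (R_\om f)(x):=\sup_{y\in M}\big(f(y)-\om(d(x,y))\big)
\]
is the least function above $f$ with modulus of continuity $\om$. The maps $I_h:=R_\om\cE_h$ satisfy the assumptions of Lemma \ref{dpp}. We denote the resulting semigroup by $\NN_\om$. For $t>0$, $\NN_\om(t)f$ has modulus of continuity $\om$. Moreover, $\NN_\om(t)$ is convex and normal, and it commutes with the addition of constants. Hence $\NN_\om$ is always a convex Feller semigroup and an upper bound. It describes a controller who may also jump from $x$ to $y$ at cost $\om(d(x,y))$. Penalized jumps play a similar role in the theory of generalized recurrence, cf.\ Fathi and Pageault \cite{FP}.

\begin{theorem}\label{product}
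Assume \textup{(A1)} and $\ka=1$. For a strongly continuous upper bound $T$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $T$ is the least upper bound,
\item[(ii)] $T$ lies below every upper bound that is a convex Feller semigroup,
\item[(iii)] $T(t)u=\inf_\om\NN_\om(t)u$ pointwise, for all $t\ge0$ and $u\in\UC_{\rm b}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (i) implies (ii), and each of (ii) and (iii) implies that $T\le\NN_\om$ for all $\om$. Assume the latter. Let $w$ be a continuous majorant and $t>0$. The set $w([0,t])$ is compact in $\UC_{\rm b}$, so its elements have a common modulus $\om$. Then $R_\om\cE_hw(s)\le w(s+h)$ for $s+h\le t$, and thus
\[
 T(t)u\le\NN_\om(t)u\le w(t)+\|(u-w(0))^+\|_\infty .
\]
The choice $w=T(\cdot)u$ gives (iii). By Lemma \ref{average}, $T=\PP$, which gives (i).
\end{proof}

\section{Related HJB equation and viscosity solutions}\label{sec:visc}

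In this section, all $S_\la$ are strongly continuous, with generators $A_\la$. For $f,g\in\UC_\ka$, we write $\cA f\le g$ if
\[
 S_\la(h)f-f\le\int_0^hS_\la(s)g\dd s\quad\text{for all }\la\in\La\text{ and }h\ge0 .
\]
For $f\in\bigcap_\la D(A_\la)$, this means that $\sup_\la A_\la f\le g$. Since maxima need not be attained, we let test functions touch along sequences, as in Feng and Kurtz \cite{FK}.

\begin{definition}\label{def:visc}
Let $u\colon[0,\infty)\to\UC_\ka$ be continuous. A \emph{test} for $u$ at $t>0$ consists of a sequence $(x_n)\subset M$ and maps $\psi\colon I\to\UC_\ka$ and $c\colon I\to[0,\infty)$ on some interval $I=(t-\de,t]$, both left differentiable at $t$, such that
\[
 u\le\psi+cV\text{ on }I\quad\text{and}\quad\ka(x_n)\big(u(t)-\psi(t)\big)(x_n)\to c(t).
\]
We call $u$ a \emph{subsolution} if
\begin{equation}\label{test}
 \limsup_{n\to\infty}\ka(x_n)\big(\psi'(t)-g\big)(x_n)\le\al c(t)-c'(t)
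\end{equation}
for every test for $u$ and every $g$ with $\cA\psi(t)\le g$. We call $u$ a \emph{supersolution} if \eqref{test} holds with $g=A_\la\psi(t)$ for every test for $-u$ and every $\la$ with $\psi(t)\in D(A_\la)$. If $u$ has both properties and $u(0)=u_0$, it is an \emph{extended viscosity solution} to \eqref{hjb}.
\end{definition}

\begin{remark}
The test functions in \cite[Definition 4.3]{NR} satisfy $\psi(t)\in\bigcap_\la D(A_\la)$ and $\sup_\la A_\la\psi(t)\in\UC_\ka$. Taking $c=0$ and constant sequences, we see that extended viscosity solutions are viscosity solutions in the sense of \cite{NR}.
\end{remark}

We will use twice that \eqref{test} follows from the estimate
\begin{equation}\label{expand}
 u(t)\le\psi(t)+h\big(g-\psi'(t)\big)+\big(c(t-h)e^{\al h}+o(h)\big)V\quad\text{as }h\searrow0 .
\end{equation}
Indeed, multiply by $\ka$, evaluate at $x_n$, let $n\to\infty$, divide by $h$, and let $h\searrow0$.

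\begin{proposition}\label{comparison}
A continuous map $w\colon[0,\infty)\to\UC_\ka$ is a supersolution if and only if it is a majorant. Every subsolution $v$ and every supersolution $w$ satisfy \eqref{comp}.
\end{proposition}

\begin{proof}
We begin with an observation. Let $v$ be continuous and $\psi\in C^1([a,b];\UC_\ka)$. Suppose that \eqref{test} holds with $g=\psi'(t)$ for all tests for $v$ at times $t\in(a,b]$ that use this $\psi$. Then
\begin{equation}\label{slide}
 \|(v(b)-\psi(b))^+\|_\ka\le e^{\al(b-a)}\|(v(a)-\psi(a))^+\|_\ka .
\end{equation}
To see this, let $\gamma>\al$, and let $m$ be the maximum of $e^{-\gamma t}\|(v(t)-\psi(t))^+\|_\ka$ on $[a,b]$. If $m$ were positive and attained at some $t>a$, then $\psi$ and $c(s):=me^{\gamma s}$, with a maximizing sequence, would form a test. This would give $0\le(\al-\gamma)c(t)<0$. So the maximum is attained at $a$, and $\gamma\searrow\al$ yields \eqref{slide}.

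Let $w$ be a supersolution and $f\in D(A_\la)$. The observation applies to $v=-w$ and $\psi(t)=-S_\la(t-a)f$. Letting $f\to w(a)$, we obtain $S_\la(b-a)w(a)\le w(b)$. Conversely, let $w$ be a continuous majorant and $u:=-w$. For any test for $u$,
\[
 u(t)\le S_\la(h)u(t-h)\le S_\la(h)\psi(t-h)+c(t-h)e^{\al h}V .
\]
If $\psi(t)\in D(A_\la)$, this gives \eqref{expand} with $g=A_\la\psi(t)$.

Finally, let $v$ be a subsolution and $w$ a continuous majorant. Then $\psi(t):=\de^{-1}\int_t^{t+\de}w(s)\dd s$ is a continuously differentiable majorant. Apply the positive operator $r^{-1}\int_0^hS_\la(s)\dd s$ to the inequality $S_\la(r)\psi(t)-\psi(t)\le\psi(t+r)-\psi(t)$, and let $r\searrow0$. This shows that $\cA\psi(t)\le\psi'(t)$. Hence \eqref{slide} holds, and $\de\to0$ gives \eqref{comp}.
\end{proof}

\begin{theorem}\label{visc}
Assume \textup{(A1)} and \textup{(G)}, and let all $S_\la$ be strongly continuous.
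\begin{enumerate}
\item[a)] For each $u_0\in\UC_\ka$, the only possible extended viscosity solution to \eqref{hjb} is $\PP(\cdot)u_0$. If there is a solution for every $u_0$, then the least upper bound exists and is strongly continuous.
\item[b)] Conversely, suppose that the least upper bound exists and is strongly continuous. Assume that $\ka$ is uniformly continuous or that $\PP=\NN$ on $\UC_\ka$. Then $\PP(\cdot)u_0$ is the unique extended viscosity solution to \eqref{hjb} for every $u_0\in\UC_\ka$.
\end{enumerate}
\end{theorem}

Recall that $\PP=\NN$ under each of (L), (B1), (B2) and (B3).

\begin{proof}
Part a) follows from Proposition \ref{comparison}, Lemma \ref{average} and Theorem \ref{main}.

For b), we first check that \eqref{contr} holds for $\PP$ and $f,g\in\UC_\ka$. If $\PP=\NN$, there is nothing to prove. Let $\ka$ be uniformly continuous. By subadditivity, we may assume that $g=0$, and also that $c>0$. The functions $V\wedge N$ belong to $\UC_{\rm b}$. Hence taking the minimum with a positive multiple of $V$ maps $\Lipb$, and thus $\UC_\ka$, into $\UC_\ka$. So $\PP(t)f\wedge ce^{\al t}V$ is a majorant starting at $f$, and $\PP(t)f\le ce^{\al t}V$.

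Next, let $\cA f\le g$ and $w(t):=f+\int_0^t\PP(s)g\dd s$. Then
\[
 S_\la(h)w(t)\le f+\int_0^hS_\la(s)g\dd s+\int_0^t\PP(s+h)g\dd s\le w(t+h).
\]
Thus $w$ is a majorant, and $\PP(h)f\le w(h)\le f+hg+o(h)V$.

The map $u:=\PP(\cdot)u_0$ is a supersolution by Proposition \ref{comparison}. Consider a test for $u$ at $t$, and let $\cA\psi(t)\le g$. Then
\begin{align*}
 u(t)=\PP(h)u(t-h)&\le\PP(h)\psi(t-h)+c(t-h)e^{\al h}V\\
 &\le\PP(h)\psi(t)+h\PP(h)\big(-\psi'(t)\big)+\big(c(t-h)e^{\al h}+o(h)\big)V .
\end{align*}
By the previous paragraph and the strong continuity of $\PP$, this implies \eqref{expand}. So $u$ is a subsolution.
\end{proof}

\section{Examples}\label{sec:ex}

The first three examples illustrate Theorem \ref{suff}. The last three show the limits of the Osgood condition, of Nisio's formula and of the solution concept in \cite{NR}. Except in Example \ref{ex:sde}, we take $\ka=1$.

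\begin{example}[Locally Lipschitz coefficients]\label{ex:sde}
Let $M=\R^d$, and consider the equations $\mathrm dX=b_\la(X)\dd t+\sigma_\la(X)\dd B$ with a Brownian motion $B$. Assume that the coefficients are bounded and Lipschitz on each ball, uniformly in $\la$. Let $V\ge1$ be a $C^2$ function tending to infinity with
\[
 b_\la\cdot DV+\tfrac12\operatorname{tr}(\sigma_\la\sigma_\la^TD^2V)\le\al V\quad\text{for all }\la\in\La,
\]
and let $\ka:=1/V$. The solutions do not explode, $\E V(X_t^x)\le e^{\al t}V(x)$, and the transition semigroups preserve bounded continuous functions, all of which lie in $\UC_\ka$. So (A1) and (G) hold.

The set $\{\ka\ge\ep\}$ lies in a ball of some radius $R$. Start two solutions in points $x,y$ of this set, driven by the same $B$, and let $\tau$ be the first time one of them leaves the ball of radius $R+1$. The standard second and fourth moment estimates give a constant $C=C(R)>0$ such that, for $h\le1$, $\E|X^x_{h\wedge\tau}-X^y_{h\wedge\tau}|\le e^{Ch}|x-y|$ and $\mathbb P(\tau\le h)\le Ch^2$. Hence $\cW_h^\la(x,y)\le e^{Ch}\bar d(x,y)+Ch^2$, and (B1) holds with $\theta(r)=Cr$.
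\end{example}

\begin{example}[Uncertain speed]\label{ex:clock}
Let $Q$ be a strongly continuous semigroup satisfying (A1). By (B2), the family $S_\la(t)=Q(\la t)$, $\la\in[1,2]$, has a Feller envelope. We construct $Q$ such that (L) fails for every metric inducing the topology of $M$.

Let $K:=\{\sum_{k\ge1}a_k4^{-k}\,|\,a_k\in\{0,1\}\}$, and let $\mu$ be an atomless probability measure on $K$. On $M=\R\times\{0,1\}$, put
\[
 (Q(t)u)(a,i):=q\,u(a+t,i)+(1-q)\,u(a+t,0),\quad\text{where }q:=e^{-\mu([a,a+t])}.
\]
The distribution function of $\mu$ is uniformly continuous, so $Q$ is a strongly continuous Feller semigroup. Suppose that it satisfies (L) for a compatible metric $\rho$. As $K-K$ is a null set, there are arbitrarily small $\ep\in(0,\frac12)$ with $K\cap(K+\ep)=\emptyset$. Let $X$ and $Y$ be independent copies of the process, started in $(0,1)$ and $(-\ep,1)$. They can jump only at times in $K$ and $K+\ep$, respectively. Let $h=1/n$ be smaller than the distance of these two sets. In each time step of length $h$, one of the two processes then moves deterministically, to a point $p$, say. Applying (L) to $\rho(\cdot,p)\wedge N$ with large $N$, we see that the expected distance grows at most by the factor $e^{\beta h}$ in this step. Therefore
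\[
 e^{-1}(1-e^{-1})\,\rho\big((1,1),(1-\ep,0)\big)\le\E\rho(X_1,Y_1)\le e^\beta\rho\big((0,1),(-\ep,1)\big),
\]
which is false for small $\ep$.
\end{example}

\begin{example}[Uniform ellipticity with measurable coefficients]\label{ex:ks}
Let $M=\R^d$, $K\ge1$ and $\sigma\in(0,2)$. Let $\cM$ be one of the extremal operators
\begin{align*}
 \cM\varphi&=\sup\big\{\operatorname{tr}(aD^2\varphi)+b\cdot D\varphi\,\big|\,K^{-1}\le a\le K,\ |b|\le K\big\},\\
 \cM\varphi&=\sup_{K^{-1}\le k\le K}\int_{\R^d}\big(\varphi(\cdot+y)+\varphi(\cdot-y)-2\varphi\big)\frac{k(y)}{|y|^{d+\sigma}}\dd y .
\end{align*}
Let $(S_\la)_{\la\in\La}$ be any family of strongly continuous semigroups with (A1) and $\cA\varphi\le\cM\varphi$ for $\varphi\in C_{\rm b}^\infty$, in the sense of Section \ref{sec:visc}. This inequality holds if each process solves the martingale problem for Borel coefficients $a_\la(x),b_\la(x)$ or $k_\la(x,y)$ within the above bounds. We show that (B3) is satisfied.

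We use the following estimate, due to Krylov and Safonov \cite{KS} in the local case (see \cite{CKS} for viscosity solutions) and to Chang-Lara and D\'avila \cite{CD} in the nonlocal case. For $t>0$, there are $C,\gamma>0$, depending only on $t$ and $\cM$, with this property: if $z$ is bounded and uniformly continuous on $[0,t]\times\R^d$, and both $z$ and $-z$ are viscosity subsolutions of $\partial_sz=\cM z$, then
\[
 |z(t,x)-z(t,y)|\le C\|z\|_\infty|x-y|^\gamma .
\]
As usual, the subsolution property may be checked with global $C_{\rm b}^\infty$ test functions, cf.\ \cite{BI}.

Let $\varphi\in C_{\rm b}^\infty$ and $\ep>0$. Since $\cM\varphi\in\Lipb$, there is $g\in C_{\rm b}^\infty$ with $\cM\varphi\le g\le\cM\varphi+\ep$. With $C':=\|\cM g\|_\infty$, we have $S_\la(h)g\le g+C'h$ and $S_\la(h)\varphi\le\varphi+hg+C'h^2/2$. So $s\mapsto\varphi+sg+C's^2/2$ is a majorant, and it follows that $\NN(h)\varphi\le\varphi+h\cM\varphi+o(h)$.

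Now let $z$ be as in (B3), so that $\|z\|_\infty\le\|u\|_\infty$. If $\psi\in C_{\rm b}^\infty$ touches $z$ from above on $[0,s]\times\R^d$ at $(s,x)$, where $s>0$, then
\begin{align*}
 \psi(s,x)&\le\big(\NN(h)\psi(s)\big)(x)+h\big(\NN(h)(-\partial_s\psi(s))\big)(x)+o(h)\\
 &\le\psi(s,x)+h(\cM\psi-\partial_s\psi)(s,x)+o(h).
\end{align*}
Hence $z$ is a subsolution. So is $-z$, because $-z(s+h)\le S_{\la_0}(h)(-z(s))\le\NN(h)(-z(s))$. This proves (B3). Thus the family has a Feller envelope, although no continuity of the coefficients is assumed.
\end{example}

\begin{example}[Sharpness of the Osgood condition]\label{ex:sharp}
Let $\theta$ be any function as in (B1), except that $\int_0^1\frac{\mathrm dr}{\theta(r)}<\infty$. We construct two strongly continuous semigroups on a compact space that satisfy $\cW_h^\la\le\bar d+h\theta(\bar d)$ and have no least upper bound.

Let $M:=\{0\}\cup\{\pm2^{-k}\,|\,k\ge1\}$ and $q_k:=2^k\theta(2^{-k-1})$ for $k\ge2$. Then $\tau:=\sum_k1/q_k\le4\int_0^1\frac{\mathrm dr}{\theta(r)}<\infty$. For $\la\in\{0,1\}$, let $S_\la$ belong to the process that jumps from $2^{-k}$ to $2^{-k+1}$ at rate $q_k$ if $k\ge2$ and $k\equiv\la$ modulo $2$, all other points being absorbing. There is at most one jump, and the jump sizes vanish near $0$. So $S_\la$ is a strongly continuous Feller semigroup. Processes $Y$ and $X$ started in $y<x$ satisfy $y\le Y_h\le x\le X_h$. If $x$ is not absorbing, then $x=2^{-k}$ and $x-y\ge2^{-k-1}$. In any case,
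\[
 \cW_h^\la(x,y)\le x-y+\E(X_h-x)\le x-y+h\theta(x-y).
\]

Let $u:=1_{\{1/2\}}$, $t:=2+2\tau$, $k\ge2$ and $h=t/n\le1/k$. Choosing the active semigroup in each time step, one moves from $2^{-j}$ to $2^{-j+1}$ in expected time $h/(1-e^{-q_jh})\le h+1/q_j$. So $\frac12$ is reached from $2^{-k}$ in expected time at most $1+\tau$. By Markov's inequality, $(\NN(t)u)(2^{-k})\ge\frac12$.

For $s>0$, let $T_k(s)f$ equal $f$ at $-2^{-k}$ and $\max\{f(y)\,|\,y\ne-2^{-k}\}$ elsewhere. This defines a sublinear Feller semigroup, which is an upper bound with $(T_k(t)u)(-2^{-k})=0$. If an upper bound $T$ were below all $T_k$, then $T(t)u$ would be discontinuous at $0$ by \eqref{chain}. Hence there is no least upper bound, not even among the sublinear Feller semigroups.
\end{example}

\begin{example}[Flows with barriers]\label{ex:cb}
Let $M=\R$, and let $Z\subset[0,1]$ be nonempty and compact. For $n\in\N_0$, let $S_n(t)u:=u\circ\Phi^n_t$, where $\Phi^n$ is the flow of the vector field
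\[
 b_n^Z(x):=1\wedge n\operatorname{dist}(x,Z).
\]
We claim that \emph{the family has a least upper bound if and only if $Z$ is countable}, and that the least upper bound is then
\[
 (T(t)u)(x)=\max_{x\le y\le x+t}u(y).
\]
Since all flows fix the points of $Z$, we have $\NN(t)u=u$ on $Z$. Thus $T\ne\NN$.

Let $w$ be a majorant. It is nondecreasing in time, because $b_0^Z=0$. Call an interval $[x,y]$ \emph{passable} if $w(s+r)(x)\ge w(s)(y)$ for all $s\ge0$ and $r>y-x$. Intervals disjoint from $Z$ are passable, since $b_n^Z=1$ on them for large $n$. The union of two adjacent passable intervals is passable. So is a limit of passable intervals, since each $w(s)$ is continuous.

Let $E\subset Z$ be the closed set of points having no neighbourhood in which all compact intervals are passable. By subdivision and passage to the limit, every compact interval whose interior misses $E$ is passable. Joining two such intervals, we see that $E$ has no isolated points. Hence $E$ is contained in the set $Z^*$ of condensation points of $Z$.

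If $Z$ is countable, then $Z^*=\emptyset$ and all compact intervals are passable. So $w(t)\ge T(t)w(0)$. Since $T$ is an upper bound, $\PP=T$.

If $Z$ is uncountable, let $z:=\max Z^*$ and $u(y):=(y-z)^+\wedge1$. All intervals $[z,y]$ are passable, so $(\PP(1)u)(z)\ge1$. Let $x<z$. As $Z\setminus Z^*$ is countable, $Z\cap[x,z]$ is uncountable and carries an atomless probability measure. Its distribution function $f$ is constant on each component of $\R\setminus Z$, and is therefore invariant under all flows. So $f$ is a time-independent majorant with $f\ge u$ and $f(x)=0$. Thus $(\PP(1)u)(x)\le0$ for all $x<z$, and $\PP(1)u$ is discontinuous. By Theorem \ref{main}, there is no least upper bound.
\end{example}

\begin{remark}\label{rem:borel}
Let $\mathcal B$ be the compact metrizable space of all sequences $(b_n)_{n\in\N_0}$ of functions $b_n\colon\R\to[0,1]$ with $\|b_n\|_{\Lip}\le n$, endowed with termwise locally uniform convergence. The map $Z\mapsto(b_n^Z)$ is continuous for the Hausdorff metric. By a theorem of Hurewicz \cite[Theorem 27.5]{Kechris}, the countable compact subsets of $[0,1]$ do not form an analytic set. Hence the set of sequences in $\mathcal B$ whose flows have a least upper bound is not analytic, and in particular not Borel. So \eqref{crit} cannot be replaced by a Borel condition on the family, nor by the existence of an auxiliary object in a Polish space satisfying a Borel condition.
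\end{remark}

\begin{example}[Reflection or absorption]\label{ex:bm}
Let $M=[0,\infty)$, and let $S_1$ and $S_2$ belong to Brownian motion reflected and stopped at $0$, respectively. Both satisfy (L) with $\beta=0$. For $S_1$, use the representation $|x+B_t|$. For $S_2$, note that two stopped motions driven by the same noise are ordered martingales. Both generators are restrictions of $\frac12\partial_{xx}$. Their domains contain the dense set of all $C_{\rm b}^\infty$ functions that are constant near $0$, so the envelope is strongly continuous by \cite[Proposition 3.5]{NR}.

Since $A_1=A_2$ on $D(A_1)\cap D(A_2)$, both $S_1(\cdot)u_0$ and $S_2(\cdot)u_0$ are viscosity solutions to \eqref{hjb} in the sense of \cite{NR}. They differ for $u_0(x)=x\wedge1$. By Theorem \ref{visc}, the tests in Definition \ref{def:visc} single out the orbit of the envelope.
\end{example}

\end{document}
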